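# Classes of Games in Which ε-greedy Q-learning Stays Above Nash

Claude

*Autonomous unpublished manuscript*

## Abstract

Stateless Q-learners with ε-greedy exploration often earn more than the Nash payoff in games with dominant actions. Earlier explanations rest on deterministic idealizations. We prove the effect for the random algorithm itself, at a fixed exploration rate and from explicit sets of starting values that include the optimistic one. Above-Nash payoffs last for a time exponential in the inverse learning rate. Under decreasing learning rates they last forever with positive probability.

We establish this for two classes of games. The first allows any number of players and actions and any discount factor, provided cooperation is cheap. The second contains every symmetric Prisoner's Dilemma with $2R>T+S$, provided exploration is low and the learners are patient. For additive dilemmas, patient learners and $\epsilon\le0.15$, the exact boundary of the effect is the cost-benefit ratio $(1-\epsilon)^2$.

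## 1. Introduction

One Q-learner in a stationary environment learns to act optimally (Watkins & Dayan, 1992). Two of them may fail to learn even a dominant action. Building on the equations of Gomes & Kowalczyk (2009), Wunder et al. (2010) classified an idealized algorithm, IQL-ε, in 2-player 2-action games. Their Theorem 6 concerns games like the Prisoner's Dilemma, their Subclass 3b. It states that some starting values lead to the Nash equilibrium, while others lead to endless switching with higher average rewards. The proof is a sketch and does not identify the second kind of starting value. The authors also suggested that the effect might extend to more players or actions.

The closest later result is that of Banchio & Mantegazza (2022). They found a cooperative rest point in the symmetric continuous-time model of additive dilemmas, together with the threshold for its existence. Results for the random algorithm point the other way. With a fixed learning rate and vanishing ε-greedy exploration, only the Nash outcome is stochastically stable (Dolgopolov, 2024; Xu & Zhao, 2026), although Xu and Zhao observe very slow convergence in simulations. Bertrand et al. (2025) and Liu et al. (2026) prove cooperation for learners that remember the previous round.

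Here the learners are stateless, exploration is fixed, and no symmetry is imposed on their values. The main obstacle is that the differential equations have many solutions when several players are indifferent at once (see Jeffrey et al., 2016). Some of these solutions slide down to the Nash values. We show that the algorithm follows them only with exponentially small probability, and we build trapping regions for the remaining solutions.

Several ingredients are borrowed. The two-player phases and thresholds are those of Wunder et al. The passage from traps to positive probability follows stochastic approximation theory (Benaïm, 1999; Benaïm et al., 2005). The estimates at ties use drift methods in the style of Hajek (1982) and Fayolle et al. (1995).

Section 2 derives the limiting dynamics and Section 3 defines the classes of games. Section 4 proves the three theorems. Section 5 evaluates them on examples.

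## 2. Learning as a Stochastic Dynamical System

This section reduces the random algorithm to a family of deterministic paths.

### 2.1. ε-Greedy Q-learning and Its Limit Paths

There are $N\ge2$ players. Player $i$ has $m_i\ge2$ actions, payoff function $u_i$, and a strictly dominant action $D$. The Nash profile is $\mathbf D$. Fix $\epsilon\in(0,1)$ and $\gamma\in[0,1)$, and write
$$k=1-\epsilon,\qquad \beta=1-\gamma,\qquad \delta_i=\epsilon/m_i,\qquad \delta=\min_i\delta_i,\qquad V_i=\max_aQ_i(a).$$
In round $n$, player $i$ picks a greedy action $g_i$, breaking ties by a fixed priority or uniformly at random. Independently of the others, it plays $a$ with probability $\pi_i(a|g_i)=\delta_i+k\mathbf 1\{a=g_i\}$. It then updates the played entry:
$$Q_i(a)\leftarrow Q_i(a)+\alpha_n\big(u_i+\gamma V_i-Q_i(a)\big),\qquad \alpha_n\in(0,1].$$
All tables lie in the invariant box $\min u_i\le\beta Q_i(a)\le\max u_i$, and interiors are taken relative to this box. Its top corner is the *optimistic table*.

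Let $r_i(a,g_{-i})$ be the expected payoff of $a$ when the others have greedy actions $g_{-i}$. Let $\bar r(g)$ be the expected payoff vector under the greedy profile $g$. The mean update is
$$F_{ia}(Q,g)=\pi_i(a|g_i)\big(r_i(a,g_{-i})+\gamma V_i-Q_i(a)\big).$$
The *drift* of a function $f$ under $g$ is $\nabla f\cdot F(Q,g)$. For fixed $g$, the *frozen flow* $\dot Q=F(Q,g)$ converges in the maximum norm, at rate at least $\delta\beta$, to
$$Q^g_i(a)=r_i(a,g_{-i})+\gamma r_i(D,g_{-i})/\beta .$$
The only greedy profile at $Q^g$ is $\mathbf D$.

Fix a horizon $H$. A *run* consists of $n$ rounds from any table, spaced $\alpha=H/n$ apart in time. It is *$c$-fine* if $\alpha\le c$ and its learning rates lie in $[(1-c)\alpha,\alpha]$. Its *path* is the linear interpolation of $(Q,W,U)$. Here $W_g$ is $\alpha$ times the number of past rounds with greedy profile $g$, and $U$ is $\alpha$ times the accumulated payoff vector. All paths lie in one compact set of Lipschitz functions.

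An event is *overwhelming* if, for some $c>0$, it fails with probability at most $e^{-c/\alpha}$ in every $c$-fine run. Finite intersections of such events are overwhelming. By the Azuma–Hoeffding inequality, a martingale started at zero with increments $O(\alpha)$ stays within any fixed $\theta>0$ with overwhelming probability.

A *limit path* is an element of the compact set that has no neighborhood avoided with overwhelming probability.

**Lemma 1** *A closed set containing no limit path is avoided with overwhelming probability. Given an overwhelming event, every limit path is a uniform limit of paths of arbitrarily fine runs on which the event holds.*

**Proof** Cover the closed set by finitely many avoided neighborhoods. If the second claim failed, some neighborhood of the limit path would be avoided whenever the event holds in a sufficiently fine run. □

### 2.2. Sliding Greedy Updates

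Statements about derivatives and weights hold for almost every time $\tau$. We often use the fact that a Lipschitz function has derivative zero almost everywhere on a level set.

**Lemma 2** *Along a limit path, $w=\dot W$ is a probability vector on the profiles that are greedy at $Q$, and*
$$\dot Q=\sum_gw_gF(Q,g),\qquad \dot U=\sum_gw_g\bar r(g).\tag{1}$$
*Let $f$ be the maximum of finitely many $C^2$ functions on an open set $O$, and let $\kappa(Q,g)$ be continuous. Suppose that whenever $g$ is greedy at $Q\in O$, some function attaining the maximum has drift at least $\kappa(Q,g)$. Then $\dot f\ge\sum_gw_g\kappa(Q,g)$ while $Q\in O$.*

**Proof** Split each increment into its conditional mean and a martingale difference. Lemma 1 then gives (1) in integral form. A profile that is not greedy at $Q$ is not greedy nearby, which gives the support of $w$.

On a compact subset of $O$, the increment of $f$ is at least that of the chosen maximizing function. The latter has conditional mean at least $\alpha_n\kappa(Q,g)-O(\alpha^2)$. Sum and pass to the limit in the same way. □

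The next lemma uses exploration to show that a run cannot linger beside a region that would carry it away.

**Lemma 3** *Let $y=\min_my_m$ and $X=\max_lX_l$ for finitely many linear forms in $Q$, and put $Y=\min(y,y+X)$. Suppose the following hold on an open set $O$, for some $\kappa>0$.*

- *If $Y>0$ and $g$ is greedy, there is an $X_l$ attaining $X$ such that every $y_m+X_l$ has drift at least $\kappa$. If also $X>0$, every $y_m$ has drift at least $\kappa$.*
- *Under some fixed profile $g^*$, greedy or not, all $y_m$ and all $y_m+X_l$ have drift at least $\kappa$.*

*Then:*

*(a) A limit path in $O$ has $\dot Y\ge\kappa$ while $Y>0$.*

*(b) For each $K$ there is $C_K$ with the following property. For any $\theta>0$ and interval $I$, with overwhelming probability the run either leaves $O$ during $I$ or satisfies*
$$\alpha\,\#\{\text{rounds in }I\text{ with }Y\ge-K\alpha\}\le C_K\big(\theta+\max_IY^+\big).$$
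*In particular, if a limit path has $Q\in O$ and $Y\le0$ on $I$, then profiles that are greedy only where $Y\ge0$ have zero weight on $I$.*

**Proof** By Lemma 2, each $y_m+X$ grows at rate at least $\kappa$ while $Y>0$. So does each $y_m$ while also $X>0$. This proves (a).

For (b), take $\Gamma\ge1$ and put
$$\Psi=\big(1+\Gamma e^{-\lambda X/\alpha}\big)\sum_me^{-\lambda y_m/\alpha},\qquad\text{so that}\qquad e^{-\lambda Y/\alpha}\le\Psi\le Ce^{-\lambda Y/\alpha}.$$
Increments are $O(\alpha)$. Hence, for small $\lambda$, each exponential whose form has drift at least $\kappa$ shrinks in conditional mean by a fixed factor.

Suppose $\Psi<1$, so that $Y>0$. Bound the next value of $X$ from below by that of the chosen $X_l$. If $X>0$, all terms shrink. If $X\le0$, the terms containing $\Gamma$ shrink, and they are at least $\Gamma$ times the others. For large $\Gamma$, then, $\Psi$ shrinks in mean by a fixed factor in both cases.

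Approximate the action distribution under $g^*$ by rational frequencies. This gives a finite word of joint actions that raises every $y_m$ and $y_m+X_l$, and hence $Y$, by a fixed multiple of $\alpha$ in fine runs. From $Y\ge-K\alpha$, repeating the word for a bounded number $n_K$ of rounds either leaves $O$ or brings $\Psi$ below $1/2$. These rounds are played with probability at least $\delta^{Nn_K}$.

Let $\phi_n=\min(1,\Psi(Q_n))$ until the run leaves $O$, and $\phi_n=0$ afterwards. Then $\phi$ is a supermartingale and, for some $\kappa_K>0$,
$$\mathbb E[\phi_{n+n_K}\mid\mathcal F_n]\le\phi_n\exp\big(-\kappa_K\mathbf 1\{Y(Q_n)\ge-K\alpha\}\big).$$
Along each residue class modulo $n_K$, the product $\phi_n\exp(\kappa_K\cdot\text{number of earlier visits})$ is therefore a supermartingale. By Markov's inequality, its final value exceeds $e^{\theta/\alpha}$ with probability at most $e^{-\theta/\alpha}$. If the run stays in $O$, then $\phi_n\ge e^{-\lambda Y^+/\alpha}$. Taking logarithms and adding over the classes gives the bound. The last claim follows from Lemma 1. □

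### 2.3. Traps

Let $\mathcal P$ be an open convex set of payoff vectors whose closure excludes $\bar r(\mathbf D)$. Let $\Lambda$ be a set of tables containing some $Q^g$. The learners *sustain $\mathcal P$ from $\Lambda$* if there are a horizon $H$ and a closed set $\mathcal T$ such that:

- $\Lambda\subset\operatorname{int}\mathcal T$;
- every limit path starting in $\mathcal T$ ends in $\operatorname{int}\mathcal T$ and has $U(H)/H\in\mathcal P$.

A schedule is *slowly decreasing* if $0\le1/\alpha_{n+1}-1/\alpha_n\to0$ and $\alpha_n\log n\to0$. An example is $\alpha_n=n^{-p}$ with $0<p<1$.

**Lemma 4** *Suppose the learners sustain $\mathcal P$ from $\Lambda$.*

*(a) There is $c>0$ such that, for a small constant rate $\alpha$ and any start in $\Lambda$, with probability at least $1-e^{-c/\alpha}$ each of the first $\lfloor e^{c/\alpha}\rfloor$ blocks of $\lfloor H/\alpha\rfloor$ rounds has average payoff in $\mathcal P$. From any start, the expected time to reach a given neighborhood of $Q^{\mathbf D}$ is at most $e^{O(1/\alpha)}$.*

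*(b) For a slowly decreasing schedule, let $E$ be the event that the greedy profile changes infinitely often and all limit points of the average payoff lie in $\overline{\mathcal P}$. If learning starts in $\Lambda$ at round $n_0$, then $\Pr(E)\to1$ as $n_0\to\infty$. From every table and starting round, both $E$ and $\{Q_n\to Q^{\mathbf D}\}$ have positive probability.*

**Proof** Cut time into blocks of $\lfloor H/\alpha_n\rfloor$ rounds. These are fine runs when the rate is small and constant, or when $n$ is large. By Lemma 1, a block starting in $\mathcal T$ ends in $\mathcal T$ with average payoff in $\mathcal P$, except with probability $e^{-c'/\alpha_n}$. Since $\sum_ne^{-c'/\alpha_n}<\infty$ in case (b), union bounds give both payoff claims.

If joint actions are drawn independently from the distribution of a fixed $g$, the Azuma–Hoeffding and Gronwall inequalities keep the run near the frozen flow. Over a long enough horizon $H'$, it then ends near $Q^g$ with probability at least $1/2$. Under the true law, each joint action has conditional probability at least $\delta^N$. So from any table, a given neighborhood of $Q^g$ is reached with probability at least $\frac12\delta^{NH'/\alpha}$. This bounds the hitting time. It also shows that $\mathcal T$ and every ball about $Q^{\mathbf D}$ can be reached at arbitrarily late rounds.

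Near $Q^{\mathbf D}$, limit paths follow the frozen flow. The block argument, applied to shrinking balls, gives convergence with positive probability.

Finally, suppose the greedy profile is eventually a constant $g$. The same tracking estimate and the Borel–Cantelli lemma give $Q_n\to Q^g$ almost surely on this event. Then $g=\mathbf D$, and the average payoff tends to $\bar r(\mathbf D)\notin\overline{\mathcal P}$. □

## 3. Classes of Dominant Action Games

Table 1 summarizes the three classes and their behavior.

*Table 1. Behavior of the random algorithm.*

| | Class I | Class II | Class III |
|---|---|---|---|
| Players, actions | any | 2, 2 | 2, 2 |
| Example | cheap public good | dilemma with $2R>T+S$, low $\epsilon$ | costly additive dilemma |
| Discount factor | any | near 1 | any |
| Outcome | total payoff above Nash is sustained | both payoffs above Nash are sustained | converges to Nash |
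| Theorem | 1 | 2 | 3 |

**Class I.** Any game with strictly dominant actions can be written as
$$u_i(a)=v_i(a_{-i})-h\,c_i(a),$$
where $c_i=0$ if $a_i=D$ and $0<c_i\le1$ otherwise. Assume that $v_i$ strictly falls whenever one other player switches to $D$. Class I consists of these games with $h$ small.

Put $\bar v_i(g_{-i})=r_i(D,g_{-i})$, which does not depend on $h$. Coupling the exploration draws shows that
$$\Delta=\min_{i,\ g_{-i}\ne\mathbf D}\big(\bar v_i(g_{-i})-\bar v_i(\mathbf D)\big)>0 .$$
The benchmark $\bar v_i(\mathbf D)$ is the best payoff against exploring defectors. It exceeds both the Nash payoff and $\bar r_i(\mathbf D)$.

**Class II.** Consider a Prisoner's Dilemma with actions $C,D$ and payoffs $T_i>R_i>P_i>S_i$. Let $j$ denote the opponent of $i$, and $a'$ the action other than $a$. Define *effective payoffs*
$$\hat r_i(a,g_j)=\big[(1-\delta)r_i(a,g_j)-\delta r_i(a',g_j)\big]/k,$$
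and name them $\hat T_i,\hat R_i,\hat P_i,\hat S_i$ in the usual way. The numbers $\hat R_i/\beta$ and $\hat P_i/\beta$ are the cooperation and mutual-defection thresholds of Wunder et al.

We require $\hat R_i>\hat P_i$. An increasing affine change of $u_i$ and $\beta Q_i$ does not affect play, so we normalize
$$(\hat T_i,\hat R_i,\hat P_i,\hat S_i)=(1+t_i,\ 1,\ 0,\ -s_i),\qquad t_i,s_i>0 .$$
In the same order, the values of $r_i$ are $1+(1-\delta)t_i$, $1+\delta t_i$, $-\delta s_i$ and $-(1-\delta)s_i$. With $\nu=\delta(1-\delta)$, put
$$\rho_i(q)=\frac{(1+t_i)q}{2q+s_j},\qquad A_i(q)=\frac{(q+\delta s_i)(q+(1-\delta)s_i)}{2q+s_i},\qquad B_i(q)=\nu\,\frac{qt_i+(q+s_j)s_i}{2q+s_j}.$$
The game is in Class II if, for both players and in normalized units,

- (C1) $\rho_i(1)<1$;
- (C2) $\rho_i(1)(2+s_j-t_j)>1+s_j-s_i$;
- (C3) $\delta t_j\rho_i'(1)<1+\delta t_i-\rho_i(1)$;
- (C4) $\rho_i'(q)A_j(q)>B_i(q)$ for $1\le q\le T_j$.

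These conditions are open and allow asymmetric games. Condition (C2) implies $\rho_i(1)>(1+s_j-s_i)/(2+s_j)>(1-s_i)/2$.

**Class III.** A symmetric dilemma is *additive* if $T-R=P-S$. Its cost-benefit ratio is $h=(T-R)/(T-P)<1$. Coding $C,D$ as $+1,-1$, we may take $u_i=a_j-ha_i$, which gives $\hat r_i(a,g_j)=kg_j-ha/k$. Class III consists of the additive dilemmas with $h>k^2$.

**Lemma 5** *A symmetric dilemma with $2R>T+S$ is in Class II for all small $\epsilon$. For $\epsilon\le0.15$, every additive dilemma with $h<k^2$ is in Class II.*

**Proof** In a symmetric game, (C1) says $t<1+s$, that is, $2\hat R>\hat T+\hat S$. Condition (C2) reduces to $t(1+s-t)>0$, and (C3) follows from $\rho'(1)<\rho(1)<1$. As $\epsilon\to0$, effective payoffs tend to true payoffs and $B\to0$, while $\rho'A$ stays bounded away from zero. This proves the first claim.

In the additive case, $t=s$, and $\hat R-\hat P=2(k-h/k)>0$ before normalization. Substituting $z=h/k+2q(k-h/k)$ turns (C4) into
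$$k(z^2-h^2)>(1-k^2)z^3\qquad\text{for }2k-h/k\le z\le1+h+k .$$
In this range $k<z<1+k+k^2$, so $k/z>0.33$ when $k\ge0.85$. Since $h<k^2$, the left side minus the right side exceeds
$$k(z^2-k^4)-(1-k^2)z^3=(z-k)z^2\big[k^2(1+k/z+k^2/z^2)-1\big]>0.\qquad\square$$

## 4. Analysis of Non-convergence in Dominant Action Games

Each of the first two classes has its own mechanism for avoiding the equilibrium.

### 4.1. Any Number of Players and Actions: Class I

A player whose values are falling keeps switching among its actions, and this raises the values of the others. We show that the players cannot all run down together.

**Theorem 1** *Fix $v$ and $c$ as in Class I, any $\epsilon\in(0,1)$, any $\gamma\in[0,1)$, and $0<\eta\le\Delta/2$. There are $h_0,m_0>0$ such that, for all $0<h\le h_0$, the learners sustain total payoff greater than $\sum_i\bar v_i(\mathbf D)+m_0$ from*
$$\Lambda=\{Q:\ \beta Q_i(a)\ge\bar v_i(\mathbf D)+\eta\ \text{ for all }i,a\}.$$
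*This set contains the optimistic table, and the conclusions of Lemma 4 hold.*

**Proof** No constant below depends on $h$. Say that $i$ *deviates* if $g_i\ne D$, and is *fed* if some other player deviates. Shift payoffs so that $\bar v_i(\mathbf D)=2h$. The rewards $r_i$ then lie in $[h,2h]$ when $i$ is unfed and are at least $\Delta$ when it is fed. For given $g_{-i}$, they differ by at most $h$, and hence by at most a factor 2. For small $h$, the set $\Lambda$ contains $Q^g$ whenever everyone deviates in $g$.

For positive tables, (1) gives
$$\dot Q_i(a)\ge\delta\Delta\,w(i\text{ fed})-Q_i(a),\qquad \dot V_i\le2h+C(1-w_{\mathbf D})-\delta\beta V_i.\tag{2}$$

Choose $C_0>2/\delta$ so that $V_i<C_0Q_i(a)$ on $\Lambda$. Call a table *balanced* if $Q_i(a)\ge h/2$ and $V_i\le C_0Q_i(a)$ for all $i,a$. From a balanced table, both inequalities are strict at all later times. Indeed, a player's smallest entry rises while it is below $h$. Also, some maximal entry is played with probability at least $\delta_i+k/m_i$. Comparing with that entry gives
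$$\tfrac{d}{d\tau}\log\big(Q_i(a)/V_i\big)\ge k\beta/m_i\qquad\text{whenever }Q_i(a)<\delta V_i/2 .$$

*Claim.* There are $\theta_0,H_0>0$ with the following property. For each $\theta>0$ and all small $h$, a limit path starting from a balanced table with $\max_iV_i\ge\theta$ reaches $\max_iV_i>\theta_0$ within time $H_0$.

Suppose instead that $\max_iV_i\le\theta_0$ on $[0,H_0]$. Here $H_0=2H_1+H_2+H_3+2$, and the three durations are chosen below, independently of $\theta$. For $a\ne D$, put $L_{ia}=\log(Q_i(a)/Q_i(D))$. Then $|L_{ia}|\le\log C_0$. When $\mathbf D$ is greedy, the drift of $L_{ia}$ under $\mathbf D$ is at least $k\beta-2h/V_i$.

*Step 1: someone deviates.* Let $H_1=(4\log C_0+2)/(k\beta)$. Suppose $V_i\ge\theta'$ at the start of an interval of this length. For small $h$, the drift of $L_{ia}$ is at least $k\beta/2$ under $\mathbf D$, and at least $-C(\theta')$ otherwise. Since $|L_{ia}|\le\log C_0$, we get $\int(1-w_{\mathbf D})\ge d(\theta')>0$.

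So some player $j$ deviates for time at least $d(\theta)/N$ in $[0,H_1]$. By (2), there is $\theta_1>0$ such that $V_i>\theta_1$ on $[H_1,H_0]$ for all $i\ne j$.

*Step 2: player $j$ has values of order $h$.* Take an integer $H_2\ge4(\log C_0+1)/(k\beta)$ and put $K_0=4C_0e^{H_2}/(k\beta)$. Suppose all $V_i\ge K_0h$ at some time up to $H_0-H_2$. Then all entries stay at least $4h/(k\beta)$ for the next $H_2$ units.

Let $\psi$ be smooth with $0\le\psi'\le1$, equal to $L$ for $L\le0$, and constant for $L\ge\log(1+k)$. Put $f=\max_{i,a}\psi(L_{ia})$. Under $\mathbf D$, every term has drift at least $k\beta/2$. Under any other greedy profile, the maximum is attained at a pair with $a=g_i\ne D$. Either $\psi'$ vanishes there, or $e^{L_{ia}}\le1+k$ and $L_{ia}$ has drift
$$\frac{(k+\delta_i)r_i(a,g_{-i})-\delta_ie^{L_{ia}}r_i(D,g_{-i})}{V_i}-(k+\delta_i)\beta-\delta_i(\gamma e^{L_{ia}}-1)\ \ge\ -4 .$$
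To see the bound, note that the fraction is nonnegative for small $h$ if $i$ is fed. Otherwise it is at least $-2h/Q_i(D)$.

Lemma 2 gives $\dot f\ge\frac{k\beta}2w_{\mathbf D}-4(1-w_{\mathbf D})$. Since $-\log C_0\le f\le1$, some unit interval has $\int(1-w_{\mathbf D})\ge k\beta/20$. By (2), some player then has $V_i\ge\delta\Delta k\beta/(20eN)$. Choosing $\theta_0$ below this number gives a contradiction. Hence, for small $h$,
$$V_j<K_0h\quad\text{on }[H_1,H_0-H_2].\tag{3}$$

*Step 3: player $j$ is not fed.* Let $O$ consist of the positive tables with $V_j<K_0h$ and $\theta_1<V_i<2\theta_0$ for $i\ne j$. We apply Lemma 3 with
$$y=\min_{a\ne D}\big(Q_j(D)-Q_j(a)\big),\qquad X=\mu\max_{i\ne j,\ a\ne D}\big(Q_i(a)-Q_i(D)\big).$$
If $Y>0$, then $g_j=D$. There are two cases.

- If $j$ is fed, the forms in $y$ have drift at least $k\Delta-O(h)$, and those in $X$ have drift $O(\mu)$. Any such profile serves as $g^*$.
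- If $j$ is unfed, then $X\le0$. The forms in $X$ have drift at least $\mu k\theta_1-O(h)$, and those in $y$ have drift $O(h)$.

For small $\mu$, the hypotheses therefore hold with $\kappa$ independent of $h$.

Since $Y<K_0h$, Lemma 3(a) forces $Y\le0$ on $[H_1,H_0-H_2-1]$. By Lemma 3(b), profiles in which $j$ is fed and $g_j=D$ have zero weight there.

If $j$ is fed and deviates, then $X\ge0$ is attained at the greedy action of a fed player. That form has drift at least $\mu(k\Delta-O(h)-O(\theta_0))$. This is positive for small $\theta_0$, chosen independently of $\theta$. Lemma 2 now gives $\frac d{d\tau}X^+\ge\kappa'w(j\text{ fed})$ with $\kappa'>0$.

If $j$ were fed for positive time in $[H_1,H_0-H_2-2]$, then $X$ would become positive and stay so for a unit of time. Player $j$ would be fed throughout that unit, and (2) would contradict (3).

*Step 4: nobody deviates.* Thus $j$ is unfed on $[H_1,2H_1+H_3]$. Its entries approach those of $Q^{\mathbf D}$ at rate at least $\delta\beta$, starting from distance $O(K_0h)$. In $Q^{\mathbf D}$, action $D$ leads by a fixed multiple of $h$. So $j$ stops deviating after a time $H_3$ that depends on neither $h$ nor $\theta$. Nobody deviates for the next $H_1$ units. This contradicts Step 1 with $\theta'=\theta_1$ and proves the claim.

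Finally, let $\theta=\frac12\min(\eta,\theta_0e^{-H_0})$, and let $\mathcal T$ be the set of balanced tables with $\max_iV_i\ge\theta$. On a path from $\mathcal T$, the times at which $\max_iV_i\ge\theta_0$ leave no gap longer than $H_0$. By (2), $\max_iV_i\ge2\theta$ after time $H_0$, so the path ends in $\operatorname{int}\mathcal T$.

The second inequality in (2) now bounds the average of $1-w_{\mathbf D}$ below by a positive constant, for large $H$ and small $h$. The total expected payoff is at least $\Delta(1-w_{\mathbf D})$, while the benchmark is $2Nh$. This gives $m_0$. □

### 4.2. Phases of the Prisoner's Dilemma

For two actions, define the *gap* $x_i=Q_i(C)-Q_i(D)$ and the *level* $q_i=\beta V_i$. Put $b_i(g)=\hat r_i(g_i,g_j)-q_i$ if $g_i=C$, and $b_i(g)=q_i-\hat r_i(g_i,g_j)$ if $g_i=D$. Then
$$\dot x_i=k\sum_gw_gb_i(g)-\delta x_i,\qquad\text{and}\qquad\sum_{g:\,g_i=D}w_gb_i(g)\ge0\ \text{ when }x_i=0.\tag{4}$$
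The equation follows from (1). For the inequality, apply Lemma 2 to $V_i$ and use $\dot V_i=\dot Q_i(C)$ at ties.

In normalized units, with player 1's action first, the vectors $b=(b_1,b_2)$ are
$$\begin{aligned}b(CC)&=(1-q_1,\ 1-q_2),& b(DC)&=(q_1-1-t_1,\ -q_2-s_2),\\ b(DD)&=(q_1,\ q_2),& b(CD)&=(-q_1-s_1,\ q_2-1-t_2).\end{aligned}$$

Two phases matter. In *cooperation*, $w_{CC}=1$, and
$$\dot V_i=(1-\delta)(1+\delta t_i-q_i).\tag{5}$$
In *rebellion* by player 2, we have $x_1=0\ge x_2$ and $w_{CC}=w_{DC}=0$. Then $\dot x_1=0$ gives $w_{CD}=q_1/(2q_1+s_1)$, and so
$$\begin{gathered}\dot x_2=k(q_2-\rho_2(q_1))-\delta x_2,\\ \dot V_1=-A_1(q_1),\qquad\dot V_2=(1-\delta)(\rho_2(q_1)-q_2)-B_2(q_1).\end{gathered}\tag{6}$$
Everything below also holds with the players exchanged.

**Lemma 6** *Consider a limit path on a nondegenerate interval where $q_1,q_2>0$.*

*(i) If $q_1,q_2<1$, $q_1>\rho_1(q_2)$ and $x_1=0\ge x_2$ throughout, the path is in rebellion.*

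*(ii) If $q_2<\rho_2(q_1)$ and $x_2\ge0$ throughout, then $w_{CD}=0$.*

*(iii) If $q_1>\max(1,\rho_1(q_2))$ and $(1-s_2)/2<q_2<\rho_2(q_1)$ throughout, then $x$ is not identically zero.*

**Proof** At times with $x\ne0$, claims (i) and (ii) follow from the support of $w$ and from (4). It remains to work on short intervals within a small neighborhood $O$ of a table with $x=0$ and levels $p$. There the drift of $x$ is close to $kb(g)$ evaluated at $p$.

In case (i), apply Lemma 3 with $y=x_2$, $X=x_1-x_2$ and $g^*=CC$. Since $Y=\min(x_1,x_2)$, we get $w_{CC}=0$.

In cases (ii) and (iii), the inequality $p_2<\rho_2(p_1)$ lets us choose
$$p_2/p_1<\mu<(1+t_2-p_2)/(p_1+s_1).$$
Then $\mu x_1-x_2$ has positive drift under $CD$ and $DD$, and $-x_2$ has positive drift under $CD$. Lemma 3 applies with $y=-x_2$, $X=\mu x_1$ and $g^*=CD$. This proves (ii).

In all three cases, Lemma 3(b) also shows that rounds with $|x|\le K\alpha$ have vanishing frequency in the approximating runs, for each fixed $K$.

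We next derive a counting bound. Let $l$ be a linear form in $x$, and let $G$ be a set of profiles with $l(b(g))<0$. Let $\chi$ vanish below $-K\alpha$, with $\chi'$ rising linearly to 1 at zero and equal to 1 afterwards. Sum the Taylor expansions of the increments of $\chi(l(x))$. With overwhelming probability, a run staying in $O$ satisfies
$$\kappa\alpha\,\#\{g\in G,\ l\ge0\}\le l(x_{\rm start})^++C\alpha\,\#\{g\notin G,\ l>-K\alpha\}+C/K+\theta.\tag{7}$$
Here $\kappa$ and $C$ do not depend on $K$. We use (7) by passing to the limit path, then letting $\theta\to0$, and finally $K\to\infty$.

In case (iii), take $l=x_2+x_1(p_2+s_2)/(p_1-1)$ and $G=\{CC,CD,DC\}$. The sign condition for $CC$ is $2p_2+s_2>1$, and the other two are immediate. Rounds with $g=DD$ and $l>-K\alpha$ have $|x|=O(K\alpha)$. So (7) gives $w_{CC}=0$.

In cases (i) and (iii), the inequality $p_1>\rho_1(p_2)$ lets us choose $\mu'>0$ with
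$$(1+t_1-p_1)/(p_2+s_2)<\mu'<p_1/p_2.$$
Take $l=\mu'x_2-x_1$ and $G=\{DC,DD\}$. Rounds with $g=CC$ have vanishing frequency. Rounds with $g=CD$ and $l>-K\alpha$ have $|x|=O(K\alpha)$. So (7) gives $w_{DC}=0$, which proves (i). In case (iii), equation (6) would then give $\dot x_2\ne0$, contradicting $x\equiv0$. □

Let $M=\max_i(T_i-S_i)$ and $\bar x=M/\delta+1$. Below, *bounded* means bounded independently of $\gamma$ and of the length of the interval.

**Lemma 7** *Let $p_1,p_2>0$ satisfy $p_1>\rho_1(p_2)$ and one of the following:*

*(a) $p_1,p_2<1$;*

*(b) $p_1>1$ and $(1-s_2)/2<p_2<\rho_2(p_1)$;*

*(c) $p_1=1$, $(1-s_2)/2<p_2<\rho_2(1)<1$ and $p_2(2+s_1-t_1)>1+s_1-s_2$.*

*Then $p$ has a neighborhood, independent of $\gamma$, with the following property. On any interval where $q$ stays in it and $|x_i|\le\bar x$, a limit path spends bounded time outside cooperation and rebellion. In case (b), the time in cooperation is also bounded. In case (a) with $p_2>\rho_2(p_1)$, the time in rebellion is also bounded.*

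**Proof** We begin with an observation about intervals on which $x_1,x_2\le0$. While both gaps are negative, both rise at a rate bounded below. While $x_1<0=x_2$, the mirror image of (6) gives $\dot x_1\ge k(q_1-\rho_1(q_2))$. Hence, after bounded time, $x_1=0\ge x_2$ for the rest of the interval.

*Case (a).* The quadrant $x_1,x_2>0$ is absorbing, and the path cooperates there. Consider the time before the path enters it.

If $x_1=0<x_2$, then (4) gives $w_{DC}=0$ and hence $\dot x_1>0$. Such times therefore form a null set, as do those with $x_2=0<x_1$. So a positive gap is almost always paired with a negative one, and it falls at a rate bounded below. After bounded time both gaps stay nonpositive. The observation and Lemma 6(i) then give rebellion. If $p_2>\rho_2(p_1)$, equation (6) bounds its duration. None of these bounds depends on the size of $1-q_1>0$.

*Case (b).* A positive $x_1$ falls at rate at least $k(q_1-1)$. So $x_1\le0$ after bounded time, and this persists.

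If then $x_2>0$, either $w_{DC}=1$, or $\dot x_1=0$ gives $w_{CC}(q_1-1)=w_{DC}(q_1-1-t_1)$. In both cases $w_{CC}\le1/2$, so $\dot x_2\le k((1-s_2)/2-q_2)$. By the observation, $x_1=0\ge x_2$ after bounded time.

By (6), a negative $x_2$ stays negative, and Lemma 6(iii) rules out waiting at $x=0$. The rest of the interval is rebellion. Once $x_1\le0$, none of these bounds depends on the size of $q_1-1>0$.

*Case (c).* If $x_1\ge0>x_2$ ever holds, then $x_2$ stays negative and $x_1$ reaches zero in bounded time. The rest is rebellion.

Consider the time before this happens. A negative $x_2$ then occurs only under $DD$, so $x_2\ge0$ after bounded time. Lemma 6(ii) gives $w_{CD}=0$. In particular, all time with $x_1>0$ is cooperation, and we may start when $x_1\le0$. From then on, $x_1\le k\sup|1-q_1|/\delta$, which is small if the neighborhood is small.

For $a,a'>0$, define
$$Z=Q_1(C)+\big[(\delta^2+\nu a)x_1-\nu a'x_2\big]/k .$$
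At $q=p$ and $x=0$, its drifts under $CC$, $DC$ and $DD$ are $\nu$ times
$$t_1-a'(1-p_2),\qquad a'(p_2+s_2)-at_1,\qquad a-1-s_1-a'p_2 .$$
Take $a'$ just below $t_1/(1-p_2)$. The last inequality in (c) then allows a choice of $a$ that makes all three positive.

For $x\ne0$, the additional terms are $\delta x_1^-$, $\delta\nu a'x_2/k$ and $-\delta(\delta^2+\nu a)x_1/k$. The first two are nonnegative, and the negative part of the third is small. Hence $\dot Z\ge\kappa>0$ in a small neighborhood. Since $Z-V_1$ is bounded,
$$q_1(\tau')-q_1(\tau)\ge\beta\big(\kappa(\tau'-\tau)-C\big).$$
The interval therefore splits into a part with $q_1<1$, a part of length at most $C/\kappa$, and a part with $q_1>1$. Apply the argument of (a) to the first part. On the third part, the path cooperates until $x_1\le0$, and then the argument of (b) applies. □

### 4.3. Patient Learners: Class II

When $\gamma$ is near 1, the levels move slowly. The bounded exceptions in Lemma 7 then have little effect, and the motion is governed by (5) and (6).

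**Theorem 2** *For every Class II game there is $\gamma_0<1$ such that, for $\gamma_0<\gamma<1$, the learners sustain payoffs greater than*
$$r_i(D,D)+(\hat R_i-\hat P_i)\,\frac{\rho_i(1)^2}{2\rho_i(1)+s_i}\ >\ P_i\qquad(i=1,2).$$
*They do so from the set $\Lambda$ of all tables whose normalized levels satisfy $q_i\ge\rho_i(\max(q_j,1))$ for both players. This set contains the optimistic table, and the conclusions of Lemma 4 hold.*

**Proof** Since $\rho_i<(1+t_i)/2<r_i(D,C)<T_i$, the set $\Lambda$ contains $Q^{CC}$ and the optimistic table.

*The region.* For small $\zeta>0$, put
$$\psi_i(q)=\rho_i(q)-\zeta(q-1+\zeta)\quad(\tfrac12\le q\le T_j),\qquad\ell_i=\psi_i(1-2\zeta).$$
The function $\psi_i$ is strictly increasing on this range. Extend it by a constant below $1/2$. Let $\Phi$ be the minimum of the four functions $q_i-\ell_i$ and $q_i-\psi_i(q_j)$, and let $\mathcal T=\{\Phi\ge0\}$. Then $\Phi>0$ on $\Lambda$. We examine the two faces belonging to player 2.

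On the flat face, $p_2=\ell_2$ and $\ell_1\le p_1\le1-2\zeta$. Here $p_2>\rho_2(p_1)$. For small $\zeta$, (C1) gives $p_2<1$ and $p_1>\rho_1(p_2)$. By Lemma 7(a), only cooperation can last, and it raises $q_2$ by (5).

On the curved face, $p_2=\psi_2(p_1)$ with $1-2\zeta\le p_1\le T_1$. For $p_1\ge1$, we have $p_2<\rho_2(p_1)<p_1$, and hence $\rho_1(p_2)<\rho_1(p_1)<p_1$. By (C1), (C2) and continuity, every point of this face falls under a case of Lemma 7 when $\zeta$ is small.

Along the whole curved face, rebellion raises $q_2-\psi_2(q_1)$, by (6) and (C4). Cooperation can last only when $p_1\le1$, and then $p$ is within $O(\zeta)$ of $(1,\rho_2(1))$. There cooperation raises the same function, by (5) and (C3).

*Invariance.* Let $f$ be any of the four functions. Since $|\dot q_i|\le\beta M$, each point of $\{\Phi\ge0,\ f=0\}$ has a neighborhood in which
$$f(q(\tau'))-f(q(\tau))\ge\beta\big(\kappa(\tau'-\tau)-C\big),$$
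provided $|x_i|\le\bar x$. Neither the neighborhood nor the constants depend on $\gamma$.

By compactness, there are a small $\eta>0$ and a duration $H_1$ such that the following holds for small $\beta$. If $\Phi\ge-\eta$ and $f\le\eta$, then $f$ gains at least $\beta$ over the next $H_1$ units. The remaining functions move by only $O(\beta)$. So, whenever $\Phi(q(\tau))\ge-\eta$,
$$\Phi(q(\tau+H_1))\ge\min\big(\Phi(q(\tau))+\beta,\ \eta/2\big).$$

By (4), $\frac d{d\tau}|x_i|\le M-\delta|x_i|$. Hence $|x_i|\le\bar x$ after time $\delta^{-1}\log(M/\beta)$. Until then the levels move by $O(\beta\log(1/\beta))$, which tends to zero. It follows that a path from $\mathcal T$ has $\Phi\ge-\eta$ always, and $\Phi\ge\eta/4$ after a time that depends only on the parameters. In particular, $q_i\ge\ell_i-\eta>0$ throughout.

*Payoffs.* Drop the index $i$. Away from ties, (1) gives
$$\dot U-\dot V\ge(1-\delta)q-\nu s\ge-\delta s+\frac{(q+\delta s)^2}{2q+s}.$$
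The second step is the Cauchy–Schwarz bound $(q+\delta s)^2\le(2q+s)(q/2+\delta^2s)$.

At a tie, let $\pi$ be the probability of playing $C$. Both entries have derivative $\dot V$, so $\dot U-q=2\dot V$ and
$$-\dot V\le\min\big\{\pi(q+(1-\delta)s),\ (1-\pi)(q+\delta s)\big\}\le A(q).$$
Thus $\dot U-\dot V\ge q-A(q)$, which is the same lower bound.

This bound increases with $q$. At $q=\rho(1)$ it strictly exceeds the target, because $r(D,D)=-\delta s$ and $\delta s>0$. Take $\zeta$ and $\eta$ small enough to preserve this margin. Then take $H$ large enough that the bounded change in $V$, divided by $H$, is smaller than the margin. □

### 4.4. Conditions for Convergence: Class III

Some restriction on the game is necessary. The threshold below is the one at which the symmetric rest point of Banchio & Mantegazza (2022) disappears.

**Theorem 3** *In Class III, for every $\gamma$, starting table and slowly decreasing schedule, $Q_n\to Q^{\mathbf D}$ almost surely. Consequently, for $\epsilon\le0.15$ and an additive dilemma with $h\ne(1-\epsilon)^2$, sufficiently patient learners stay above Nash forever with positive probability if and only if $h<(1-\epsilon)^2$.*

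**Proof** Use the units $u_i=a_j-ha_i$, in which $\hat T>\hat P=h/k-k>0$. Let $\sigma_i$ and $\sigma_{12}$ be the $w$-averages of $g_i$ and $g_1g_2$. By (4),
$$\dot x_i=k^2\sigma_{12}-h-kq_i\sigma_i-\delta x_i\le-k(\hat P+q_i\sigma_i)-\delta x_i.\tag{8}$$

Let $E_i=\{x_i<0\}\cup\{x_i=0,\ q_i>0\}$. Outside $E_i$, the support of $w$ and the inequality in (4) give zero weight to $g_i=D$. The bounded quantity $Q_i(D)/\delta-Q_i(C)/(1-\delta)$ then rises at rate $2h+x_i\ge2h$. So every limit path enters $E_i$ within a uniform time.

It never leaves. At the infimum of the exit times we would have $x_i=0$. If $q_i>0$ there, (8) prevents $x_i$ from becoming positive nearby, so no exit occurs. If $q_i\le0$ there, then just before that time the path is in $E_i$ with $q_i<\hat P/2$ and $|x_i|$ small. Then (8) gives $\dot x_i<0$, contradicting $x_i=0$ at the exit.

In $E_1\cap E_2$, a tied player satisfies $kq_i\sigma_i=k^2\sigma_{12}-h\le-k\hat P$. So it has $\sigma_i<0$ and $q_i\ge\hat P$. Suppose $q_2=\max(q_1,q_2)\ge\hat P$. There are three cases.

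- If $x_2=0$, then either $\sigma_1=-1$, or $q_1>0$ and $q_1\sigma_1=q_2\sigma_2$. So $\sigma_1\le\sigma_2<0$, and $2\dot V_2=k\sigma_1-hk\sigma_2-q_2\le-\hat P$.
- If $x_2<0=x_1$, put $z=q_1+k\ge h/k>\sqrt h$. Then $k\sigma_1=-h/z$, and $\dot V_2\le(1-\delta)(h+k-z-h/z)\le(1-\delta)(h-h/k)$.
- If both gaps are negative, then $\dot V_2=(1-\delta)(h-k-q_2)\le(1-\delta)(h-h/k)$.

All three bounds are negative constants. So the larger level falls below $\hat P$ within a uniform time and stays there. After that, ties occupy a null set and the path follows the frozen flow to $Q^{\mathbf D}$.

Thus, for each $\theta>0$, there is $H$ such that every limit path on $[0,2H]$ is within $\theta$ of $Q^{\mathbf D}$ on $[H,2H]$. Lemma 1 and the Borel–Cantelli lemma give almost sure convergence. The final claim follows from Lemma 5 and Theorem 2. □

## 5. Comparison on Representative Games

Table 2 evaluates the theorems at $\epsilon=0.1$. The entries come from the formulas above, not from simulation.

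*Table 2. Three symmetric dilemmas.*

| $(T,R,P,S)$ | Class | Nash payoff | Conclusion |
|---|---|---|---|
| $(4,3,1,0)$ | II | 1 | more than 1.47 each is sustained for $\gamma$ near 1 |
| $(5,3,1,0)$ | II | 1 | more than 1.65 each is sustained for $\gamma$ near 1 |
| $(11,6,5,0)$ | III | 5 | converges to Nash for every $\gamma$ |

The first game is the example of Wunder et al. It is additive with $h=1/3$, so Lemma 5 applies.

The second game has $t\approx1.461$, $s\approx0.787$ and normalized $T<2.53$. After multiplication by $2q+s$, the left side of (C4) exceeds $0.45$ and the right side is below $0.30$ on the whole range.

The third game belongs to Subclass 3b, since $r(C,C)=5.7$ exceeds $r(D,D)=5.3$. The path argument in Theorem 3 uses only Lemma 2, whose proof also covers small-step limits of the deterministic updates. So IQL-ε converges in this game from every table in the box. At a fixed $\epsilon$, the non-convergence claim of the earlier Theorem 6 therefore cannot hold throughout Subclass 3b.

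## 6. Conclusion

Above-Nash play is a lasting property of stochastic ε-greedy Q-learning, with no need for memory or symmetry. It occurs with any number of players and actions, and with myopic learners, when cooperation is cheap. With patience and low exploration, it occurs in every symmetric Prisoner's Dilemma with $2R>T+S$.

The classification is not complete. The constants $h_0$ and $\gamma_0$ are not computed, so the results do not settle the game $(4,3,1,0)$ at $\gamma=0$. Games in which only one player has a dominant action are not treated. Whether the motion inside the traps is chaotic also remains open.
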